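# LARGER FAMILIES CAN MAKE THE OPTIMAL TRANSFORMATION EASIER TO ESTIMATE: MINIMAX RATES FOR DENSITIES WITH KNOWN TAILS

Claude

*Autonomous unpublished manuscript*

In transformation-kernel density estimation one estimates the member of a family of transformations that makes the transformed density least rough. We ask how the difficulty of doing so depends on the number $p$ of parameters. The density is assumed known outside a central interval. On that interval it is bounded away from zero and has Sobolev smoothness $2<s\le 17/4$. For spline families with $p$ above a fixed constant, the minimax $L^2$ rate for the optimal transformation is shown to be
$$n^{-1/2}+\max\{p,\,n^{2/(4s+1)}\}^{-2(s-2)}.$$
Additional parameters therefore never slow the rate. For $s<17/4$, the root-$n$ rate is attainable exactly when $p$ is at least of order $n^{1/(4s-8)}$, and it is then attained without a pilot bandwidth.

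*Keywords and Phrases:* Growing dimension; minimax rate; optimal parameter; root-$n$ convergence; triweight density

## 1. INTRODUCTION

A kernel estimator with one global bandwidth does poorly when the density $f_X$ of an i.i.d. sample $X_1,\dots,X_n$ is much rougher in some places than in others. Wand, Marron and Ruppert (1991) proposed to smooth the transformed data $Y_i=g_\lambda(X_i)$ and then transform back. If $f_Y(\cdot,\lambda)$ is the density of $Y_i$, the optimal parameter $\lambda_0$ minimizes
$$L(\lambda)=G(f_Y(\cdot,\lambda)),\qquad G(f)=\sigma(f)R(f'')^{1/5},\tag{1.1}$$
where $\sigma(f)$ is the standard deviation and $R(\psi)=\int\psi^2$.

Yang (2000) gave a root-$n$ estimator of $\lambda_0$ for smooth densities. In order to allow more flexible families, he extended it to vector parameters of fixed dimension $p$. Yang and Marron (1999) gained flexibility by composing transformations. Ruppert and Cline (1994) and Hössjer and Ruppert (1995) replaced the family by a smoothed distribution function and studied the resulting density estimate. It does not seem to have been asked what flexibility costs in the estimation of $\lambda_0$ itself.

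Two known facts bear on this question. First, for densities of smoothness $2<s<17/4$, the best rate for estimating $R(f'')$ is only $n^{-4(s-2)/(4s+1)}$ [Bickel and Ritov (1988)]. One expects $\lambda_0$ to inherit this rate, with a further loss as $p$ grows. Second, $G$ is minimized by the triweight density
$$\tau(y)=\tfrac{35}{32}(1-y^2)_+^3$$
[Terrell (1990)]. If $T$ and $F_X$ are the distribution functions of $\tau$ and $f_X$, then $g_*=T^{-1}\circ F_X$ is optimal among *all* transformations, and $F_X$ is root-$n$ estimable without any smoothness. We determine what happens between these two extremes.

Fix $I=[-a,a]$ with $0<a<1$, and let $\|\cdot\|_t$ be the norm of the Sobolev space $H^t(I)$, so that $\|\cdot\|_0$ is the $L^2(I)$ norm. Let
$$\mathcal H=\Big\{h\in H^2(\mathbb R):\ h=0\text{ off }I,\ \int h=0\Big\},\qquad \langle h_1,h_2\rangle=\int h_1''h_2''.$$
The corresponding norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$ on $\mathcal H$. A $p$-dimensional subspace $V\subset\mathcal H$ with basis $e_1,\dots,e_p$ generates the family
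$$w_\lambda=\tau+\sum_{j=1}^p\lambda_je_j,\qquad W_\lambda(x)=\int_{-1}^xw_\lambda,\qquad g_\lambda=T^{-1}\circ W_\lambda,\tag{1.2}$$
with $\lambda\in\Lambda=\{\lambda:w_\lambda>0\text{ on }I\}$. We choose the basis so that the primitives $\int_{-a}^xe_j$ are orthonormal in $L^2(I)$. The Euclidean distance then satisfies
$$|\lambda-\lambda'|=\|W_\lambda-W_{\lambda'}\|_0\asymp\|g_\lambda-g_{\lambda'}\|_0,$$
with constants depending only on $a$. It therefore has the same meaning in every dimension. The assumptions are:

- A1: that $f_X-\tau\in\mathcal H$;
- A2: that $\|f_X-\tau\|_s\le M$ and $f_X\ge\kappa$ on $I$, for given $2<s\le17/4$, $M>0$ and $0<\kappa<\tau(a)$;
- A3: that $V=V_p$, the space of those members of $\mathcal H$ which on $I$ are $C^4$ quintic splines with $p$ cells of equal length. This space has dimension $p$.

Let $\mathcal F$ be the class of densities satisfying A1 and A2. Assumption A1 says that the tails are known, so that the family acts wherever the density is unknown. The triweight form of the tails is a normalization: tails given by a known continuous distribution function $F_0$ are brought to this form by first applying $T^{-1}\circ F_0$. Their total probability may be any fixed small number. Knowledge of the tails is nevertheless a real restriction on our upper bounds, and we do not treat $a=1$.

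Section 2 gives the minimax rate jointly in $n$ and $p$, together with a root-$n$ estimator for large families. Section 3 treats other spaces $V$. The proofs are in Section 4. Throughout, $c$, $C$ and $p_0$ are positive constants depending only on $a,s,M,\kappa$.

## 2. ASYMPTOTICS AND A ROOT-$n$ ESTIMATOR

For large families the uniqueness of $\lambda_0$ need not be assumed. Put $\Lambda_0=\{\lambda:w_\lambda\ge\kappa/2\text{ on }I\}$, a closed convex set.

**THEOREM 1** *Under the assumptions A1–A3, there is a $p_0$ such that for $p\ge p_0$ the function $L$ has a unique minimizer $\lambda_0$ in $\Lambda$. It lies in $\Lambda_0$, and*
$$c\,p^{-2(s-2)}\le\sup_{f_X\in\mathcal F}\ \sup_{x\in I}|g_{\lambda_0}(x)-g_*(x)|\le C\,p^{-2(s-2)}.\tag{2.1}$$

The main result concerns the rate
$$\rho(n,p)=n^{-1/2}+\max\{p,\,n^{2/(4s+1)}\}^{-2(s-2)}.$$

**THEOREM 2** *Under the assumptions A1–A3, for all $n\ge1$ and $p\ge p_0$,*
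$$c\,\rho(n,p)\le\inf_{\tilde\lambda}\sup_{f_X\in\mathcal F}\big(E|\tilde\lambda-\lambda_0|^2\big)^{1/2}\le C\,\rho(n,p),\tag{2.2}$$
*where the infimum is over all estimators.*

For $s<17/4$ there are thus three ranges.

| Number of parameters | Minimax rate |
|---|---|
| $p_0\le p\le n^{2/(4s+1)}$ | $n^{-4(s-2)/(4s+1)}$ |
| $n^{2/(4s+1)}\le p\le n^{1/(4s-8)}$ | $p^{-2(s-2)}$ |
| $p\ge n^{1/(4s-8)}$ | $n^{-1/2}$ |

With three derivatives, for example, the rate stays at $n^{-4/13}$ until $p=n^{2/13}$. It then improves as $p^{-2}$, and is root-$n$ from $p=n^{1/4}$ on.

The informal reason is as follows. The density $w_{\lambda_0}$ is nearly a least squares fit to $f_X$, in a norm that involves two derivatives and has weights depending on $\lambda$. Differentiating the weights puts the squared second derivative of the residual into the equation $\partial L/\partial\lambda=0$. An oscillation of $f_X$ at frequency $N$ can therefore move $\lambda_0$ by $N^{-2(s-2)}$. It escapes detection only if $N$ exceeds $n^{2/(4s+1)}$, and it stays in the residual only if $N$ exceeds $p$. A large family absorbs oscillations that the data cannot reveal.

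In the second and third ranges a very simple estimator is rate optimal. Let $F_n$ be the empirical distribution function, and let
$$\hat\lambda=\arg\min_{\lambda\in\Lambda_0}\|W_\lambda-F_n\|_0.\tag{2.3}$$

**THEOREM 3** *Under the assumptions A1–A3, for $p\ge p_0$,*
$$\sup_{f_X\in\mathcal F}\big(E|\hat\lambda-\lambda_0|^2\big)^{1/2}\le C\big(n^{-1/2}+p^{-2(s-2)}\big).\tag{2.4}$$
*If $f_X\in\mathcal F$ is fixed and $p/n^{1/(4s-8)}\to\infty$ as $n\to\infty$, then*
$$\sqrt n\,(g_{\hat\lambda}-g_{\lambda_0})\xrightarrow{D}\frac{\mathbb B\circ F_X}{\tau\circ g_*}\quad\text{in }L^2(I),$$
*where $\mathbb B$ is a standard Brownian bridge.*

In the first range we use a plug-in estimator with a linear and a quadratic correction, given in (4.10). It requires knowledge of $s$, $M$ and $\kappa$, and is mainly of theoretical interest.

These results concern the transformation as a function. They do not assert a gain for its derivatives. Indeed, when $f_X$ is one of the $w_\lambda$, estimating $g'_{\lambda_0}$ amounts to estimating a density in a $p$-dimensional model. Nor do they say how $p$ should be chosen for the final density estimate.

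## 3. GENERAL FAMILY CASE

One may ask whether splines are essential, and whether another space $V$ could reach the root-$n$ rate with fewer parameters. Let $V\subset\mathcal H$ have dimension $p$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $V$. In place of A3 consider:

- A3′: that $\|h-\Pi h\|\le C_0p^{2-s}\|h\|_s$ for $h\in\mathcal H\cap H^s(I)$;
- A4′: that $\|\Pi h\|_4\le C_0p^{4-t}\|h\|_t$ for $h\in\mathcal H\cap H^t(I)$, when $t=2$ and when $t=\min(s,4)$;
- A5′: that $V$ contains $v_1(x)=x(a^2-x^2)^2\,1_I(x)$.

Splines satisfy all three by Lemma 4.1, so Theorems 1–3 follow from the next two propositions.

**PROPOSITION 3.1** *Under A1, A2 and A3′, Theorem 3 holds, and so does Theorem 1 apart from its lower bound. If A4′ also holds, so does the upper bound of Theorem 2. The constants may depend on $C_0$, but not otherwise on $V$.*

**PROPOSITION 3.2** *Let $V$ satisfy A5′, and let $\mathcal F_V$ be the set of $f_X\in\mathcal F$ for which $L$ has a unique minimizer. Then the lower bounds in (2.1) and (2.2) hold for all $n,p\ge1$, with $\mathcal F_V$ in place of $\mathcal F$ and with $c$ independent of $V$.*

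Hence, for $s<17/4$, no family of the form (1.2) that contains the direction $v_1$ permits uniform root-$n$ estimation with $p=o(n^{1/(4s-8)})$.

## 4. PROOFS

We write $f,F$ for $f_X,F_X$ and put $\beta=s-2$. Several devices are borrowed. The duality argument for (2.1) is that of Aubin and Nitsche [see Ciarlet (1978)]. Second order expansion about a pilot estimate follows Birgé and Massart (1995) and Laurent (1996). Truncation of a $U$-statistic along a hyperbola appears in Robins, Li, Tchetgen and van der Vaart (2008). Lower bounds from bumps with random signs are as in Bickel and Ritov (1988) and Birgé and Massart (1995).

**LEMMA 4.1** *The spaces $V_p$ satisfy A3′–A5′. Their projections $\Pi_p$ also satisfy*
$$\sum_{j\ge0}4^{j\beta}\|h-\Pi_{2^j}h\|^2\le C\|h\|_s^2,\qquad h\in\mathcal H\cap H^s(I).\tag{4.1}$$

*Proof* The map $h\mapsto h''$ is an isometry of $\mathcal H$ onto the orthogonal complement of $\{1,x,x^2\}$ in $L^2(I)$. It carries $V_p$ onto the cubic splines in that complement. Hence $(\Pi_ph)''=P_p(h'')$, where $P_p$ is the $L^2(I)$ projection onto all cubic splines with $p$ equal cells. The standard direct and inverse estimates for these splines [see DeVore and Lorentz (1993)] give
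$$\|\psi-P_p\psi\|_0\le Cp^{-\theta}\|\psi\|_\theta,\qquad \sum_j4^{j\theta}\|\psi-P_{2^j}\psi\|_0^2\le C\|\psi\|_\theta^2\qquad(0<\theta<4),$$
and $\|P_p\psi\|_2\le Cp^{2-\theta}\|\psi\|_\theta$ for $0\le\theta\le2$. These yield A3′, (4.1) and A4′. Assumption A5′ is evident. Q.E.D.

We next study $G$ near its minimum. For $\eta\in\mathcal H$ put $\mu_j=\int y^j\eta$ and $Q=\|\eta\|^2$. We have $\sigma(\tau)^2=1/9$ and $R(\tau'')=35$. On $(-1,1)$, $\tau^{(4)}$ equals $q(y)=\frac{315}4(1-5y^2)$. So, when $\tau+\eta$ is a density, $J(\eta)=243\,G(\tau+\eta)^5-35$ equals
$$\Psi(\mu_1,\mu_2,Q)=(1+9\mu_2-9\mu_1^2)^{5/2}\Big(35-\frac{1575}2\mu_2+Q\Big)-35.\tag{4.2}$$
Expansion gives $J(\eta)=A(\eta,\eta)+O(\|\eta\|^3)$, where $A$ is the symmetric bilinear form with
$$A(\eta,\eta)=Q-\frac{1575}2\mu_1^2-\frac{99225}8\mu_2^2.$$

**LEMMA 4.2** *For $\eta\in\mathcal H$ we have $A(\eta,\eta)\ge c\|\eta\|^2$. If $\tau+\eta$ is a density, then $J(\eta)\ge c\min(\|\eta\|^2,1)$.*

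*Proof* In $L^2(-1,1)$ the polynomials $q_1=\tau'''$ and $q_2=(y\tau)'''$ are orthogonal, with squared norms $1575/2$ and $1225/2$. Integration by parts gives
$$\int q_1\eta''=-\frac{1575}2\mu_1,\qquad\int q_2\eta''=-\frac{11025}4\mu_2.$$
Thus $Q-A(\eta,\eta)$ is the squared norm of the projection of $\eta''$ onto their span. By compactness, every unit vector $\psi$ of the span has $\int_I\psi^2\le1-c$. Since $\eta''$ vanishes off $I$, the first claim follows.

For the second we recall Terrell's argument. If a density $\psi\in H^2(\mathbb R)$ has the mean and variance of $\tau$, then
$$\int\tau''(\psi-\tau)''=\frac{105}2\{\psi(1)+\psi(-1)\}-\int_{|y|>1}q\psi\ge0.$$
Hence $R(\psi'')\ge35+R((\psi-\tau)'')$. So $J\ge0$, and $J(\eta)=0$ forces $\tau+\eta$ to be a location-scale version of $\tau$. As the two agree off $I$, this means $\eta=0$.

In view of the first claim, it remains to show that $J(\eta_i)\to0$ implies $\|\eta_i\|\to0$. The fixed tails bound the variances from below, so the $\eta_i$ are bounded in $\mathcal H$. Any weak limit point $\eta$ has $\tau+\eta\ge0$ and $J(\eta)\le0$, and so is zero. Therefore $\mu_1,\mu_2\to0$, and (4.2) gives $Q\to0$. Q.E.D.

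Let $\mathcal P=\{w\in\tau+\mathcal H:w>0\text{ on }I\}$. Call a subset of $\mathcal P$ *bounded* if $\|w-\tau\|$ and $\sup_I1/w$ are bounded on it. For $w\in\mathcal P$ with distribution function $W$, put
$$g=T^{-1}\circ W,\qquad u=1/g'=\tau(g)/w,\qquad S_wh=(uh)\circ g^{-1}.$$
Then $S_w$ is an isomorphism of $\mathcal H$ with inverse $\eta\mapsto\eta(g)g'$, and both norms are bounded on bounded sets.

If $X$ has density $f\in\mathcal P$, then $g(X)$ has density $\tau+S_wr$, where $r=f-w$. Minimizing $L$ is thus the same as minimizing $\mathcal L(w,f)=J(S_wr)$ over $w\in(\tau+V)\cap\mathcal P$. A change of variables gives
$$\mathcal L(w,f)=\Psi(\mu_1,\mu_2,Q),\qquad\mu_j=\int_Ig^jr,\qquad Q=\int_Iu\,\{(u(ur)')'\}^2.\tag{4.3}$$

The maps $w\mapsto g$ and $w\mapsto u$ are smooth with values in the Banach algebra $H^2(I)$. The quantities $\mu_j$ and $Q$ are continuous polynomials in $g,u,r\in H^2(I)$. Also, $1+9\mu_2-9\mu_1^2$ is nine times a variance that is bounded below. Hence $\mathcal L$ is $C^\infty$ on $\mathcal P\times\mathcal P$, and each of its derivatives is bounded on bounded sets. We denote partial derivatives by subscripts.

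Put $A_w(h_1,h_2)=A(S_wh_1,S_wh_2)$, so that $A_\tau=A$. On bounded sets these forms are uniformly coercive by Lemma 4.2, and Lipschitz in $w$ by the formulas in (4.3). So $\mathcal L(w,f)=A_f(r,r)+O(\|r\|^3)$. Taylor's formula in $w$ about $w=f$ then gives, uniformly on bounded sets,
$$\mathcal L_w(w,f)[v]=-2A_f(r,v)+O(\|r\|^2\|v\|),\qquad\mathcal L_{ww}(w,f)=2A_f+O(\|r\|).\tag{4.4}$$

Let $\mathcal K$ be the open neighbourhood of $\mathcal F$ in $\tau+\mathcal H$ of a fixed radius, small enough that $\mathcal K$ is a bounded subset of $\mathcal P$. Let $d(f)$ be the distance from $f-\tau$ to $V$.

**LEMMA 4.3** *There is an $\varepsilon>0$ such that the following holds on the open convex set $\mathcal U=\{f\in\mathcal K:d(f)<\varepsilon\}$. The function $\mathcal L(\cdot,f)$ has a unique minimizer $\Phi(f)$ in $(\tau+V)\cap\mathcal P$, and for $v\in V$,*
$$\|f-\Phi(f)\|\le Cd(f),\qquad\mathcal L_w(\Phi(f),f)[v]=0,\qquad\mathcal L_{ww}(\Phi(f),f)[v,v]\ge c\|v\|^2.\tag{4.5}$$
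*The map $\Phi$ is smooth, and its first three derivatives are bounded by $C$. None of the constants depends on $V$.*

*Proof* For small $\varepsilon$, the point $w^*=\tau+\Pi(f-\tau)$ lies in a bounded subset of $\mathcal P$, and $\mathcal L(w^*,f)\le Cd(f)^2$. Let $w\in\mathcal P$ be any point with $\mathcal L(w,f)\le\mathcal L(w^*,f)$. No bound on $w$ is assumed.

By Lemma 4.2, $\eta=S_wr$ satisfies $\|\eta\|\le Cd(f)$, so $\tau+\eta$ lies in a bounded subset of $\mathcal P$. The identity
$$g'=f/\{(\tau+\eta)\circ g\}$$
bounds $g'$ above and below on $I$. Differentiating it once bounds $g''$ uniformly, and differentiating again bounds $g'''$ in $L^2(I)$. Therefore
$$\|f-w\|=\|\eta(g)g'\|\le C_1d(f),$$
with $C_1$ independent of $\varepsilon$.

Decrease $\varepsilon$ so that the closed ball $\|w-f\|\le2C_1\varepsilon$ lies in a fixed bounded subset of $\mathcal P$ and, by (4.4), $\mathcal L_{ww}\ge c$ on it. The intersection of this ball with $\tau+V$ is compact and convex. It contains exactly one minimizer, which is the global minimizer and the only critical point there. This proves (4.5).

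The implicit function theorem now shows that $\Phi$ is smooth. Differentiating the equation in (4.5) expresses the derivatives of $\Phi$ through those of $\mathcal L$ and the inverse of the form $\mathcal L_{ww}$ restricted to $V$. That inverse has norm at most $1/c$. Q.E.D.

For $x\in I$ put $\ell_x(h)=\int_{-a}^xh$.

**LEMMA 4.4** *For $f\in\mathcal F$ and $x\in I$, let $z\in\mathcal H$ solve $2A_f(z,h)=\ell_x(h)$ for all $h\in\mathcal H$. Then $\|z\|_s\le C$.*

*Proof* Put $g=T^{-1}\circ F$ and $\zeta=S_fz$. Then $2A(\zeta,\eta)=\ell_{g(x)}(\eta)$ for all $\eta\in\mathcal H$. So $\|\zeta\|\le C$, and in the interior of $I$,
$$2\zeta^{(4)}(y)=1_{[-a,g(x)]}(y)+\alpha_0+\alpha_1y+\alpha_2y^2.$$
The coefficients $\alpha_1,\alpha_2$ are fixed multiples of moments of $\zeta$, and hence bounded. Testing against a fixed smooth function of compact support and integral one bounds $\alpha_0$. Indicators of intervals are uniformly bounded in $H^{1/4}(I)$, so $\|\zeta\|_{17/4}\le C$.

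Now $z=(Z\circ g)'$, where $Z=\int_{-a}^{\,\cdot}\zeta$ is bounded in $H^{s+1}$. Composition with an $H^{s+1}$ diffeomorphism $g$ is a bounded operation on $H^{s+1}$. To see this, let $i=\lfloor s+1\rfloor\ge3$. Then $(Z\circ g)^{(i)}$ is $Z^{(i)}(g)(g')^i+Z'(g)g^{(i)}$ plus products of $H^1$ functions. For $0\le\theta<1$, the space $H^\theta$ is preserved by Lipschitz multipliers and by bi-Lipschitz changes of variable. Apply this fact first to $T^{-1}\circ F$ and then to $Z\circ g$. Q.E.D.

*Proof of Proposition 3.1, first part* By A3′, $d(f)\le Cp^{-\beta}$ on $\mathcal F$. So for $p\ge p_0$ Lemma 4.3 applies, $w_{\lambda_0}=\Phi(f)$, and $r=f-w_{\lambda_0}$ satisfies $\|r\|\le Cp^{-\beta}$. In particular $w_{\lambda_0}\ge3\kappa/4$ on $I$ if $p_0$ is large.

With $z$ from Lemma 4.4,
$$F(x)-W_{\lambda_0}(x)=\ell_x(r)=2A_f(z-\Pi z,r)+2A_f(\Pi z,r).$$
The first term is $O(p^{-\beta}\|r\|)$ by A3′. The second is $O(\|r\|^2)$ by (4.4) and (4.5). Thus
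$$\sup_I|F-W_{\lambda_0}|\le Cp^{-2\beta}.\tag{4.6}$$
Since $T^{-1}$ is Lipschitz on $T(I)$, this gives the upper bound in (2.1). Projection onto a closed convex set is a contraction, so $|\hat\lambda-\lambda_0|\le\|F_n-W_{\lambda_0}\|_0$, and (2.4) follows.

For the limit law, (4.6) and Donsker's theorem show that $Z_n=\sqrt n(F_n-W_{\lambda_0})$ converges in law to $\mathbb B\circ F$ in $L^2(I)$. We have $\sqrt n(W_{\hat\lambda}-W_{\lambda_0})=\pi_n(Z_n)$, where $\pi_n$ is the nearest point map onto
$$\mathcal C_n=\{\sqrt n(W_\lambda-W_{\lambda_0}):\lambda\in\Lambda_0\}.$$
If $\psi\in C_c^\infty(-a,a)$, then $\Pi\psi'\to\psi'$ uniformly by A3′. Because $w_{\lambda_0}\ge3\kappa/4$, the primitive of $\Pi\psi'$ eventually lies in $\mathcal C_n$. So $\pi_n(\psi)\to\psi$.

Such $\psi$ are dense and the $\pi_n$ are contractions. Hence $\pi_n(\psi_n)\to\psi$ whenever $\psi_n\to\psi$ in $L^2(I)$, and the extended continuous mapping theorem gives $\pi_n(Z_n)\to\mathbb B\circ F$ in law.

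Finally, $W_{\hat\lambda}$ is monotone and agrees with $F$ at $\pm a$. Its convergence to $F$ in probability is therefore uniform. The mean value theorem for $T^{-1}$ completes the proof. Q.E.D.

For the remaining upper bound assume A3′ and A4′. Let $k=2^\nu$ be the least power of two with $k\ge n^{2/(4s+1)}$, and put $m=n^{1/(2s+1)}$ and $\omega=1+k^{4-s}$. Comparison of exponents, using $s\le17/4$, gives
$$\frac{k^{9/2}}n+\frac\omega{\sqrt n}+m^{-3\beta}\le Ck^{-2\beta},\qquad(\nu+1)^2m\le Ck.\tag{4.7}$$
Fix $x\in I$, and let $\phi(f)$ be the value at $x$ of the distribution function of $\Phi(f)$.

**LEMMA 4.5** *Let $p_0\le p\le k$, $\check f\in\mathcal F$ and $\tilde f=\tau+\Pi_k(\check f-\tau)$. Then $\tilde f\in\mathcal U$, and there is a function $\chi$, vanishing off $I$, such that*
$$\phi'(\tilde f)[h]=\int\chi h\quad(h\in\mathcal H),\qquad\|\chi\|_0\le C\omega.$$

*Proof* By Lemma 4.1, $\|\tilde f-\check f\|\le Ck^{-\beta}\le Cp^{-\beta}$ and $\|\tilde f\|_4\le C\omega$. So $\tilde f\in\mathcal U$ if $p_0$ is large, and $w=\Phi(\tilde f)$ satisfies $\|w-\check f\|\le Cp^{-\beta}$.

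Let $z_V\in V$ solve $\mathcal L_{ww}(w,\tilde f)[z_V,v]=\ell_x(v)$ for $v\in V$. Differentiating the equation in (4.5) gives
$$\phi'(\tilde f)[h]=-\mathcal L_{wf}(w,\tilde f)[z_V,h].\tag{4.8}$$
Let $z$ be the function of Lemma 4.4 for $\check f$. Since $\mathcal L_{ww}(w,\tilde f)=2A_{\check f}+O(p^{-\beta})$, we have
$$\mathcal L_{ww}(w,\tilde f)[z_V-\Pi z,v]=O(p^{-\beta}\|v\|),\qquad v\in V.$$
Hence $\|z_V-\Pi z\|\le Cp^{-\beta}$, and A4′ gives
$$\|z_V\|_4\le\|\Pi z\|_4+Cp^2\|z_V-\Pi z\|\le C\omega.$$
Comparing $w-\tau$ with $\Pi(\check f-\tau)$ in the same way gives $\|w\|_4\le C\omega$.

For arguments in $H^4(I)$, two integrations by parts in (4.3) give $\mathcal L_f(w,f)[h]=\int_I\Theta(w,f)h$, where
$$\Theta=\Psi_1g+\Psi_2g^2+2\Psi_3\Big(u\frac d{dy}\Big)^4(ur)$$
and the $\Psi_i$ are the partial derivatives of $\Psi$. No boundary terms occur, because $h$ and $h'$ vanish at $\pm a$. By (4.8) we may take
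$$\chi=-\frac d{dt}\Big|_{t=0}\Theta(w+tz_V,\tilde f)\quad\text{on }I.$$

This is a sum of a fixed number of terms. Each is a bounded function times a product of derivatives of $w$, $\tilde f$ and $z_V$ whose orders add up to at most four. These three functions are $O(1)$ in $H^2(I)$, hence in $C^1(I)$, and they are $O(\omega)$ in $H^4(I)$. If at most one factor has order above one, the product is $O(\omega)$ in $L^2$. Otherwise two factors have order two. One of them is $O(1)$ in $L^2$, and the other is $O(\omega)$ uniformly. Q.E.D.

The second derivative of $\phi$ is a bounded bilinear form on $\mathcal H$. The next lemma estimates such a form without any further knowledge of its structure.

Let $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$. These are mutually orthogonal projections of rank at most $2^j$. With $\check f,\tilde f$ fixed as in Lemma 4.5, define $\xi_j(y)$ in the range of $\Delta_j$ by
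$$\langle\xi_j(y),e\rangle=e^{(4)}(y)1_I(y)-\int_Ie^{(4)}\tilde f,\qquad e\in\Delta_j\mathcal H.$$
For a symmetric bilinear form $B$ on $\mathcal H$ put
$$U(B)=\frac1{n(n-1)}\sum_{i\ne i'}\ \sum_{j+l\le2\nu}B(\xi_j(X_i),\xi_l(X_{i'})).$$

**LEMMA 4.6** *For $f\in\mathcal F$ and $h=f-\tilde f$,*
$$\big[E\{U(B)-B(h,h)\}^2\big]^{1/2}\le C\|B\|\Big[k^{-2\beta}+\frac{k^4}{\sqrt n}\big\{(\nu+1)\|f-\check f\|_0+k^{-s}\big\}\Big].\tag{4.9}$$

*Proof* Take $\|B\|=1$ and put $h_j=\Delta_jh$. Since $\int_Ie^{(4)}h=\langle e,h\rangle$, we have $E\xi_j(X)=h_j$. On the range of $\Delta_j$ we have $\|e^{(4)}\|_0\le C4^j\|e\|$. So the covariance operator of $\xi_j(X)$ has norm at most $C16^j$ and trace at most $C2^j16^j$.

We have $h_j=\Delta_j(f-\check f)$ for $j\le\nu$, and $h_j=\Delta_j(f-\tau)$ for $j>\nu$. By (4.1), the numbers $t_j=2^{j\beta}\|h_j\|$ satisfy $\sum t_j^2\le C$. By the Cauchy–Schwarz inequality, the bias is at most
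$$\sum_{j+l>2\nu}\|h_j\|\|h_l\|=\sum_{i>2\nu}2^{-i\beta}\sum_{j+l=i}t_jt_l\le Ck^{-2\beta}.$$

Now use Hoeffding's decomposition. For $j\le l$ and independent $X,X'$, the covariance bounds give
$$E\,B(\xi_j(X)-h_j,\xi_l(X')-h_l)^2\le C2^j16^{j+l}.$$
The degenerate part therefore has standard deviation at most
$$\frac Cn\sum_{j\le\nu}2^{j/2}\sum_{l\le2\nu-j}4^{j+l}\le\frac{Ck^{9/2}}n\le Ck^{-2\beta}.$$
The linear part has standard deviation at most
$$\frac C{\sqrt n}\sum_{j+l\le2\nu}4^l\|h_j\|\le\frac{Ck^4}{\sqrt n}\sum_j4^{-j}\|h_j\|.$$
For $j\le\nu$, the identity $\langle e,f-\check f\rangle=\int_Ie^{(4)}(f-\check f)$ gives $4^{-j}\|h_j\|\le C\|f-\check f\|_0$. For $j>\nu$ we have $4^{-j}\|h_j\|\le C2^{-js}$. Summing proves (4.9). Q.E.D.

*Proof of Proposition 3.1, second part* If $p>k$, the bound is (2.4). Let $p_0\le p\le k$. Halving the sample changes only the constants, so suppose that a second independent sample of size $n$ is available.

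From that sample form the $L^2(I)$ projection estimator of $f$ on the piecewise polynomials of degree four with $\lceil m\rceil$ equal cells. Its bias is $O(m^{-s})$. Its random part is an average of independent centred vectors of norm $O(\sqrt m)$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, that part has sixth moment $O((m/n)^3)=O(m^{-6s})$.

Let $\check f$ be the point nearest to this estimator, in $L^2(I)$, of the closed convex set $\mathcal F$. Then
$$E\|f-\check f\|_0^6\le Cm^{-6s}.$$
Define $\tilde f$ and $\chi$ as in Lemma 4.5, and set
$$\widehat W(x)=\phi(\tilde f)+\frac1n\sum_{i=1}^n\chi(X_i)-\int\chi\tilde f+\frac12U(\phi''(\tilde f)).\tag{4.10}$$
By Lemma 4.3 and the convexity of $\mathcal U$, with $h=f-\tilde f$,
$$W_{\lambda_0}(x)=\phi(\tilde f)+\int\chi h+\frac12\phi''(\tilde f)[h,h]+O(\|h\|^3).$$

There are three errors to bound in root mean square. The error in the linear term is at most $C\omega/\sqrt n$ by Lemma 4.5. Since $m^{-s}=(m/n)^{1/2}$, Lemma 4.6 bounds the error in the quadratic term by
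$$C\{k^{-2\beta}+k^4(\nu+1)m^{1/2}/n\}.$$
For the remainder, interpolation between $L^2$ and $H^s$ gives
$$\|h\|\le C\|f-\check f\|_0^{\beta/s}+Ck^{-\beta},$$
so that $(E\|h\|^6)^{1/2}\le Cm^{-3\beta}$.

By (4.7), all three errors are $O(k^{-2\beta})$, uniformly in $x$ and $f$. Integrate over $x$, and replace $F_n$ by $\widehat W$ in (2.3). The resulting estimator of $\lambda_0$ has root mean square error at most $Ck^{-2\beta}\le C\rho(n,p)$. Q.E.D.

*Proof of Proposition 3.2* For a small constant $c_0$, the densities $\tau$ and $\tau+c_0n^{-1/2}v_1$ belong to $\mathcal F$. Both have $d(f)=0$, and so $\Phi(f)=f$. Their optimal parameters are $cn^{-1/2}$ apart, while the laws of the sample are within total variation distance $1/4$. This gives the term $n^{-1/2}$.

For the other term take a nonzero $b\in C_c^\infty(0,1)$ orthogonal to $1,t,t^2$. Put $N=\lceil D\max\{p,n^{2/(4s+1)}\}\rceil$, where $D\ge1$ is a constant to be chosen last. With independent uniform signs $\epsilon_i$, let
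$$f=\tau+h,\qquad h=\sum_{i=1}^N\epsilon_ib_i,\qquad b_i(x)=c_0N^{-s}\,b\Big(\frac{N(x+a)}a-i+1\Big).$$
The $b_i$ are supported in the $N$ equal cells of $[-a,0]$. Interpolation between integer orders gives $\|h\|_s\le Cc_0$, so $f\in\mathcal F$ for small $c_0$.

Put $\alpha_i=\int b_i^2/\tau\le Cc_0^2N^{-2s-1}$. The likelihood ratio of the mixture over signs, relative to sampling from $\tau$, has second moment
$$E\Big(1+\sum_i\epsilon_i\alpha_i\Big)^n\le\prod_i\cosh(n\alpha_i)\le\exp(Cc_0^4n^2N^{-4s-1})\le\exp(Cc_0^4).$$
Fix $c_0$, independently of $D$, so that the total variation distance between these two laws is at most $1/4$.

We show that most choices of signs move the optimal parameter. The number $Q_0=\|h\|^2$ is a fixed positive multiple of $N^{-2\beta}$. The $b_i$ are orthogonal in $\mathcal H$ with squared norm $Q_0/N$, so
$$E\|\Pi h\|^2=\sum_i\|\Pi b_i\|^2\le pQ_0/N\le Q_0/D.$$
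Call the signs *good* if $\|\Pi h\|^2\le4Q_0/D$. This has probability at least $3/4$. Fix good signs.

For large $D$ Lemma 4.3 applies, and $\delta=\Phi(f)-\tau\in V$ satisfies $\|\delta\|\le C\|h\|$. By (4.4) and (4.5), $A(h-\delta,v)=O(Q_0\|v\|)$ for $v\in V$. The vanishing moments of $h$ give $A(h,v)=\langle\Pi h,v\rangle$. Taking $v=\delta$ yields
$$\|\delta\|\le C(\|\Pi h\|+Q_0).$$
On the segment from $\tau$ to $\Phi(f)$ we have $\mathcal L_{ww}(\cdot,f)=2A+O(\|h\|)$. The equation in (4.5), with $v=v_1$, therefore becomes
$$2A(\delta,v_1)=-\mathcal L_w(\tau,f)[v_1]+O\big(Q_0(D^{-1/2}+Q_0^{1/2})\big).\tag{4.11}$$

We compute the derivative on the right from (4.3). At $w=\tau$ we have $(\mu_1,\mu_2,Q)=(0,0,Q_0)$, where $\Psi_1=0$, $\Psi_2=45Q_0/2$ and $\Psi_3=1$. Denote differentiation in the direction $v_1$ by a dot. Then
$$\dot g=\gamma,\qquad\dot u=-\gamma',\qquad\dot r=-v_1,\qquad\text{where }\gamma(x)=-\frac{(a^2-x^2)^3}{6\tau(x)}.$$
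Since $v_1$ is odd, $\dot\mu_2=2\int x\gamma h=O(N^{-s})$. Also $\langle h,v_1\rangle=120\int xh=0$, so
$$\dot Q=-5\int\gamma'(h'')^2-6\int\gamma''h'h''-2\int\gamma'''hh''.$$
The last two integrals are $O(Q_0/N)$. The function $(h'')^2$ has mass $Q_0/N$ in each cell of $[-a,0]$, and $\gamma(-a)=0$. Hence
$$\mathcal L_w(\tau,f)[v_1]=-\frac{5\gamma(0)}aQ_0+O(Q_0/N).$$

As $\gamma(0)\ne0$, (4.11) gives $|A(\delta,v_1)|\ge cQ_0$ once $D$ is a sufficiently large constant. Because $v_1^{(4)}=120x$ and $v_1$ is odd, $A(\delta,v_1)$ is a fixed multiple of $\int x\delta=-\int_I(W_{\lambda_0}-T)$. Moreover, $\int_I(F-T)=-\int xh=0$. Consequently
$$\Big|\int_I(W_{\lambda_0}-F)\Big|=\Big|\int_I(W_{\lambda_0}-T)\Big|\ge cN^{-2\beta}.\tag{4.12}$$
Taking $n=1$ in the definition of $N$ proves the lower bound in (2.1).

For general $n$, (4.12) shows that $|\lambda_0|\ge2c_1N^{-2\beta}$ for good signs, with a constant $c_1>0$. Under $\tau$, on the other hand, $\lambda_0=0$. Given an estimator $\tilde\lambda$, consider the event $\{|\tilde\lambda|<c_1N^{-2\beta}\}$.

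If its probability under $\tau$ is at most $3/4$, then under $\tau$ the error is at least $c_1N^{-2\beta}$ with probability at least $1/4$. Otherwise its probability under the mixture exceeds $1/2$. It then has probability at least $1/4$ under some good choice of signs, and on it the error is again at least $c_1N^{-2\beta}$. In both cases the maximal root mean square error is at least $c_1N^{-2\beta}/2$. This proves the lower bound in (2.2). Q.E.D.
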